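# Local maximum points of norms: uniform complex convexity without strictly convex renorming

Claude

*Autonomous unpublished manuscript*

**Abstract** A normed space is strictly convex exactly when no nonconstant real-affine map into it has a local maximum point of its norm. The same condition for complex-affine maps expresses the strong maximum modulus principle. We show that the complex property, even in its uniform version, does not yield the real one after renorming. Given any function φ(ε) = o(ε²), we construct a nonseparable complex Banach space whose modulus of complex convexity is positive and dominates φ near zero, but on which every lower semicontinuous quasiconvex function is constant on an infinite-dimensional convex set. In dimension at least two this modulus is always O(ε²); the exactly quadratic case is left open. We also obtain equivalent complex strictly convex norms on C₀(T) for every Hausdorff tree T and on C(L) for every linearly ordered compact space L.

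**Keywords** Local maximum point · Quasiconvex function · Strictly convex space · Complex convexity · Maximum modulus principle · Renorming

## 1 Introduction

Bagdasar and Popovici [1] proved that an explicitly quasiconvex function is globally minimal at each local maximum point lying in the intrinsic core of its domain. They deduced [1, Corollary 4.2] that a real normed space $Y$ is strictly convex if and only if no residual function

$$f_{A,b}(x)=\|A(x)-b\|, \tag{1.1}$$

with $A\neq 0$ a linear operator into $Y$ and $b\in Y$, has a local maximum point. If $Y$ is complex and only complex-linear operators are admitted, the same condition describes complex strict convexity. By a theorem of Thorp and Whitley [17], this property characterizes the Banach spaces in which holomorphic maps obey the strong maximum modulus principle.

For a fixed norm the two conditions differ: Globevnik [7] showed that $L^1$ is even uniformly complex convex. The difference disappears, however, when the norm of $L^1$ is replaced by a suitable equivalent one. This raises the question studied here. If the complex residual functions have no local maximum points, can those of the real residual functions always be removed by renorming?

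The answer is positive for separable spaces, by Clarkson's theorem [3]. It is also positive for the principal nonseparable examples in the theory of uniform complex convexity developed by Davis, Garling and Tomczak-Jaegermann [4]. These are the Banach lattices of finite cotype, to which [5] applies, and the preduals of von Neumann algebras, to which [2] and [6] apply. On the other hand, the spaces without strictly convex norms found in [6,8–10,12] contain $c_0$, so they cannot be uniformly complex convex. General criteria for strictly convex renorming are given in [13,14], and Johnson and Kania [11] recently separated it from another weakening of strict convexity, the Steinhaus property. We know of no earlier answer to the question above, even for complex strict convexity.

We answer it negatively in a strong form. For every $q\in\,]2,4]$ we construct a complex Banach space satisfying

$$\|x\|^q+\frac1{64}\|y\|^q\le\frac1{2\pi}\int_0^{2\pi}\|x+e^{i\theta}y\|^q\,d\theta$$

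on which every lower semicontinuous quasiconvex function is constant on an infinite-dimensional convex set. In particular, no equivalent norm on it is strictly convex. The modulus of complex convexity of such a space can even be made to dominate any prescribed function $o(\varepsilon^2)$ near zero.

Two ingredients come from earlier work. The obstruction to strict convexity adapts Haydon's stabilization argument on trees [8,9]. The norms are tree versions, with more general weights, of the interpolation norms between bounded variation and the supremum norm studied by Pisier and Xu [16]; see also [15] for related work on analytic convexity. The new ingredient is a mean value inequality, Theorem 3.1, whose constants do not depend on the tree.

Section 2 fixes the notation and introduces a family of convex functions. Section 3 proves the mean value inequality and describes the obstruction. The main results are obtained in Section 4, and Section 5 returns to the residual functions (1.1).

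## 2 Preliminaries

We write $\mathbb N=\{1,2,\dots\}$ and denote by $\mathbb E$ the mean over $\zeta$ in the unit circle. Convexity, quasiconvexity and strict convexity always refer to the underlying real space. A real-valued function on a closed convex set is lower semicontinuous and quasiconvex if and only if all its sublevel sets $\{f\le r\}$ are closed and convex.

A complex normed space $Y$ is *complex strictly convex* if

$$\|x+\zeta y\|\le\|x\|\ \text{ for all }|\zeta|=1\quad\Longrightarrow\quad y=0 .$$

Its *modulus of complex convexity* is

$$h_Y(\varepsilon)=\inf\Big\{\max_{|\zeta|=1}\|x+\zeta y\|-1\ \Big|\ \|x\|=1,\ \|y\|=\varepsilon\Big\},\qquad \varepsilon\in\,]0,1].$$

The space is *uniformly complex convex* if $h_Y>0$ on $]0,1]$. This implies complex strict convexity.

*Remark 2.1* If $\dim Y\ge2$, then $h_Y(\varepsilon)=O(\varepsilon^2)$. Indeed, on a two-dimensional subspace take a Hilbertian norm $|\cdot|\ge\|\cdot\|$, scaled so that $|x|=\|x\|=1$ for some $x$. If $y\perp x$ and $\|y\|=1$, then $\|x+\zeta\varepsilon y\|\le(1+\varepsilon^2|y|^2)^{1/2}$ for $|\zeta|=1$.

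The following is the complex counterpart of [1, Corollary 4.2].

**Lemma 2.1** *A complex normed space $Y$ is complex strictly convex if and only if $f_{A,b}$ has no local maximum point whenever $b\in Y$ and $A$ is a nonzero complex-linear operator from a complex normed space into $Y$.*

*Proof* Let $x^0$ be a local maximum point of $f_{A,b}$. For each $x$ and all small $\delta>0$ we have $\|A(x^0)-b+\zeta\delta A(x)\|\le\|A(x^0)-b\|$ whenever $|\zeta|=1$. Complex strict convexity then gives $A(x)=0$.

Conversely, suppose that $\|x+\zeta y\|\le\|x\|$ on the unit circle. By convexity the same holds on the unit disc. Thus $0$ is a local maximum point of $f_{A,b}$ for $A(\zeta)=\zeta y$ and $b=-x$, whence $y=0$. □

A *pseudotree* is a nonempty partially ordered set $(T,\preceq)$ in which every set $\{s\mid s\preceq t\}$ is totally ordered. It is a *tree* if these sets are well ordered. Let $u_t$ be the indicator function of $\{s\mid s\preceq t\}$, and let $Z_T$ be the closed complex linear span of $\{u_t\mid t\in T\}$ in $(\ell_\infty(T),\|\cdot\|_\infty)$. If $T$ is a tree which is Hausdorff in its usual locally compact topology, then $Z_T=C_0(T)$; see [9, Section 2].

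For a finitely supported $\mu:T\to\mathbb C$ put

$$\langle\mu,x\rangle=\sum_s\mu(s)x(s),\qquad \|\mu\|_1=\sum_s|\mu(s)|,\qquad \hat\mu(t)=\langle\mu,u_t\rangle=\sum_{s\preceq t}\mu(s).$$

Let $\mathcal M$ be the set of all such $\mu$ with $|\hat\mu|\le1$ on $T$. For $\rho\ge0$ and $x\in Z_T$ define

$$\Phi_\rho(x)=\sup_{\mu\in\mathcal M}\big(\operatorname{Re}\langle\mu,x\rangle-\rho\|\mu\|_1\big). \tag{2.1}$$

The function $\Phi_0$ is a lower semicontinuous seminorm, allowed to take the value $+\infty$, and $\Phi_0(u_t)\le1$. It plays the role of a total variation, while $\Phi_\rho$ disregards oscillations of size $\rho$.

**Lemma 2.2** *For $\rho>0$ and $x,z\in Z_T$ the following statements hold:*

1° *$\Phi_\rho$ is convex, $\Phi_\rho(x)$ is nonincreasing in $\rho$, and $\Phi_\rho(ax)=|a|\,\Phi_{\rho/|a|}(x)$ for $a\in\mathbb C\setminus\{0\}$.*

2° *$\Phi_\rho(x)\ge\max\{0,\|x\|_\infty-\rho\}$.*

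3° *If $\|x-z\|_\infty\le\rho$, then $\Phi_\rho(x)\le\Phi_0(z)$. In particular, $\Phi_\rho(x)=0$ when $\|x\|_\infty\le\rho$.*

4° *$\Phi_\rho$ is finite and continuous on $Z_T$.*

*Proof* Statement 1° follows from (2.1), since $\mathcal M$ is invariant under multiplication by scalars of modulus one. For 2°, test (2.1) with $\mu=0$ and with point masses of modulus one. For 3°, use $\operatorname{Re}\langle\mu,x-z\rangle\le\rho\|\mu\|_1$.

Finally, every $x$ is within $\rho/2$ of a finite linear combination $z$ of the $u_t$. By 3°, the convex function $\Phi_\rho$ is bounded by $\Phi_0(z)<\infty$ near $x$, which gives 4°. □

*Example 2.1* If distinct elements of $T$ are incomparable, then $Z_T=c_0(T)$ and $\Phi_\rho(x)=\sum_t\max\{0,|x(t)|-\rho\}$.

## 3 Extremal properties of functions on tree spaces

We first show that, on average, $\Phi_\rho$ gains a term of order $\eta$ along an analytic disc, at the price of a dilation by a factor $1+O(\eta^2)$.

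**Theorem 3.1** *Let $T$ be a pseudotree and let $g$ be a $Z_T$-valued map, holomorphic near the closed unit disc. Then for all $\rho>0$ and $\eta\in[0,1]$,*

$$\Phi_\rho(g(0))+\eta\,\Phi_\rho\big(\tfrac12g'(0)\big)\le\mathbb E\,\Phi_\rho\big(\sqrt{1+\eta^2}\;g(\zeta)\big). \tag{3.1}$$

*Proof* Put $\lambda=\sqrt{1+\eta^2}$. Fix $\mu,\nu\in\mathcal M$ and a finite set $S\subseteq T$ containing their supports. Adjoin an element $o$ below all of $T$, and set $\hat\sigma(o)=0$ for every finitely supported $\sigma$. For $s\in S$, let $s^-$ be the largest element of $S\cup\{o\}$ strictly below $s$. It exists because $T$ is a pseudotree.

If $\sigma$ is supported in $S$, then $\sigma(s)=\hat\sigma(s)-\hat\sigma(s^-)$ on $S$, and every value of $\hat\sigma$ is attained on $S\cup\{o\}$. Conversely, by telescoping, each function on $S\cup\{o\}$ which vanishes at $o$ is the restriction of $\hat\sigma$ for exactly one $\sigma$ supported in $S$.

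Write $F=\hat\mu$ and $G=\hat\nu$. For $|\zeta|=1$ define $\sigma_\zeta$, supported in $S$, by

$$\hat\sigma_\zeta=F+\frac\eta2\big(\bar\zeta\,G-\zeta\,\overline G\,F^2\big)\quad\text{on }S\cup\{o\}.$$

This moves $F$ along the vector fields $z\mapsto a-\bar az^2$, which generate Möbius automorphisms of the disc. We need three properties of $\sigma_\zeta$.

First, at a given point put $a=\frac\eta2\bar\zeta G$, so that $|a|\le\eta/2$. Since $|F|\le1$ and $\eta\le1$,

$$|\hat\sigma_\zeta|^2=|F|^2+2(1-|F|^2)\operatorname{Re}(a\overline F)+|a-\bar aF^2|^2\le|F|^2+\eta(1-|F|^2)+\eta^2\le\lambda^2 .$$

Therefore

$$\sigma_\zeta/\lambda\in\mathcal M. \tag{3.2}$$

Second, taking differences between $s$ and $s^-$ gives

$$\sigma_\zeta(s)=(1-c_s\zeta)\,\mu(s)+\frac\eta2\Big(\bar\zeta\,\nu(s)-\zeta\,F(s)^2\,\overline{\nu(s)}\Big), \tag{3.3}$$

where $c_s=\frac\eta2\,\overline{G(s^-)}\,\big(F(s)+F(s^-)\big)$. As $|c_s|\le\eta$, the Cauchy–Schwarz inequality yields $\mathbb E|1-c_s\zeta|\le(1+|c_s|^2)^{1/2}\le\lambda$. Summing over $S$, we obtain

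$$\mathbb E\|\sigma_\zeta\|_1\le\lambda\|\mu\|_1+\eta\|\nu\|_1 . \tag{3.4}$$

Third, (3.3) has the form $\sigma_\zeta=\mu+\frac\eta2\bar\zeta\nu+\zeta\kappa$, with $\kappa$ independent of $\zeta$. Cauchy's formulas give $\mathbb E\,g(\zeta)=g(0)$, $\mathbb E\,\bar\zeta g(\zeta)=g'(0)$ and $\mathbb E\,\zeta g(\zeta)=0$. Since the pairing is bilinear,

$$\mathbb E\langle\sigma_\zeta,g(\zeta)\rangle=\langle\mu,g(0)\rangle+\eta\big\langle\nu,\tfrac12g'(0)\big\rangle . \tag{3.5}$$

By (3.2) we may use $\sigma_\zeta/\lambda$ as a test element for $\Phi_\rho(\lambda g(\zeta))$. Together with (3.4), (3.5) and $\lambda\ge1$, this gives

$$\begin{aligned}
\mathbb E\,\Phi_\rho(\lambda g(\zeta))&\ge\mathbb E\Big(\operatorname{Re}\langle\sigma_\zeta,g(\zeta)\rangle-\frac\rho\lambda\|\sigma_\zeta\|_1\Big)\\
&\ge\big(\operatorname{Re}\langle\mu,g(0)\rangle-\rho\|\mu\|_1\big)+\eta\big(\operatorname{Re}\langle\nu,\tfrac12g'(0)\rangle-\rho\|\nu\|_1\big).
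\end{aligned}$$

Taking the suprema over $\mu$ and $\nu$ proves (3.1). □

Along real segments the behavior is quite different. Let $\Upsilon$ be the tree of all maps from a countable ordinal into $\mathbb N$, ordered by extension. The immediate successors of $t$ are denoted by $t^\frown i$, $i\in\mathbb N$. Put

$$K_t=\overline{\operatorname{conv}}\{u_s\mid s\succeq t\}\subseteq Z_\Upsilon,\qquad K=K_\emptyset .$$

Every $K_t$ is infinite-dimensional, because $u_{t^\frown i}-u_t$ is the indicator function of $\{t^\frown i\}$. The next lemma adapts Haydon's argument [8] to quasiconvex functions.

**Lemma 3.1** *Every lower semicontinuous quasiconvex function $f:K\to\mathbb R$ is constant on $K_t$ for some $t\in\Upsilon$.*

*Proof* The function $m(t)=\inf_{K_t}f\in[-\infty,\infty[$ is nondecreasing on $\Upsilon$. Suppose that every node has an extension at which $m$ is larger. Taking unions at countable limit ordinals, we obtain a chain $(t_\alpha)_{\alpha<\omega_1}$ with $m(t_\alpha)<m(t_{\alpha+1})$ for all $\alpha$. This produces uncountably many disjoint nonempty open intervals of $\mathbb R$, which is impossible. Hence there is $t$ such that $m(s)=m(t)$ for all $s\succeq t$.

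Fix a real number $r>m(t)$ and a node $s\succeq t$. For each $i\in\mathbb N$ choose $z_i\in K_{s^\frown i}$ with $f(z_i)<r$. The function $z_i-u_s$ takes values in $[0,1]$ and vanishes outside $\{w\mid w\succeq s^\frown i\}$. These sets are pairwise disjoint, so

$$\Big\|\frac1n\sum_{i=1}^nz_i-u_s\Big\|_\infty\le\frac1n . \tag{3.6}$$

Thus the closed convex set $\{f\le r\}$ contains $u_s$. Since $s\succeq t$ was arbitrary, it contains $K_t$. Letting $r$ decrease to $m(t)$, we see that $m(t)$ is finite and that $f=m(t)$ on $K_t$. □

## 4 Complex convexity without strict convexity

We now place $K$ in a uniformly complex convex space without changing its topology. Call $W:[0,\infty[\,\to[0,\infty[$ a *weight* if it is continuous, concave and nondecreasing, $W(0)=0$, $W(1)=1$, and

$$W(a\rho)\ge W(a)W(\rho)\quad\text{for all }a\in[0,1],\ \rho\ge0 . \tag{4.1}$$

By concavity, a weight is positive on $]0,\infty[$. Define

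$$\Psi(x)=\int_{]0,\infty[}\Phi_\rho(x)\,dW(\rho),\qquad Y_W=\{x\in Z_\Upsilon\mid\Psi(x)<\infty\},$$

and put $\|x\|=\inf\{a>0\mid\Psi(x/a)\le1\}$ for $x\in Y_W$.

**Lemma 4.1** *For every weight $W$ the following statements hold:*

1° *$\Psi(ax)\le a^2\Psi(x)$ for $a\ge1$, and $\Psi(ax)\ge aW(a)\Psi(x)$ for $0<a\le1$.*

2° *$(Y_W,\|\cdot\|)$ is a complex Banach space with closed unit ball $\{\Psi\le1\}$. Moreover, $\|x\|_\infty\le2\|x\|$, and $\Psi(x)=1$ whenever $\|x\|=1$.*

3° *$K$ lies in the unit ball of $Y_W$, and $\|\cdot\|$ and $\|\cdot\|_\infty$ induce the same topology on $K$.*

4° *If $g$ is a $Y_W$-valued map, holomorphic near the closed unit disc, and $\eta\in[0,1]$, then*

$$\Psi(g(0))+\eta\,\Psi\big(\tfrac12g'(0)\big)\le\mathbb E\,\Psi\big(\sqrt{1+\eta^2}\;g(\zeta)\big). \tag{4.2}$$

5° *$h_{Y_W}(\varepsilon)\ge\varepsilon^2W(\varepsilon)^2/200$ for all $\varepsilon\in\,]0,1]$.*

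*Proof* Fix $x\in Z_\Upsilon$. For $\tau>0$ let $r(\tau)=\sup\{\rho>0\mid\Phi_\rho(x)>\tau\}$, with $\sup\emptyset=0$. By Lemma 2.2, we have $\|x\|_\infty-\tau\le r(\tau)\le\|x\|_\infty$, and $r(\tau)=0$ for $\tau\ge\Phi_0(x)$. Since $W$ is continuous and $W(0)=0$, Tonelli's theorem gives, for $a>0$,

$$\Psi(ax)=a\int_{]0,\infty[}\Phi_{\rho/a}(x)\,dW(\rho)=a\int_0^\infty W\big(a\,r(\tau)\big)\,d\tau . \tag{4.3}$$

Statement 1° follows from (4.3), from (4.1), and from the inequality $W(a\rho)\le aW(\rho)$ for $a\ge1$. Formula (4.3) also shows that

$$\int_0^{\|x\|_\infty}W(\tau)\,d\tau\le\Psi(x)\le\Phi_0(x)\,W(\|x\|_\infty). \tag{4.4}$$

For 2°, note that $\Psi$ is convex and invariant under multiplication by scalars of modulus one. It is lower semicontinuous on $Z_\Upsilon$ by Fatou's lemma. Thus $B=\{\Psi\le1\}$ is closed and absolutely convex. By convexity and 1°, its linear span is $Y_W$. Since $W\ge1$ on $[1,\infty[$, (4.4) gives $\|x\|_\infty\le2$ on $B$.

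The Minkowski functional of a closed, bounded, absolutely convex subset of a Banach space is a complete norm on its span, and has that set as its closed unit ball. Finally, if $\|x\|=1$, then $\Psi(x)\le1<\Psi(ax)$ for all $a>1$. Hence $\Psi(x)=1$ by 1°.

For 3°, observe that $\Phi_0\le1$ and $\|\cdot\|_\infty\le1$ on $K$,  so $K\subseteq B$ by (4.4). For $x,x'\in K$ and $a>0$, the same estimate gives

$$\Psi\Big(\frac{x-x'}a\Big)\le\frac2a\,W\Big(\frac{\|x-x'\|_\infty}a\Big).$$

Therefore $\|x-x'\|\le a$ as soon as $\|x-x'\|_\infty$ is small enough. The converse implication follows from 2°.

For 4°, the map $g$ is also holomorphic with values in $Z_\Upsilon$, so we can integrate (3.1) with respect to $dW(\rho)$. Tonelli's theorem applies because $\Phi_\rho(z)=\rho\Phi_1(z/\rho)$ is jointly continuous in $\rho>0$ and $z$.

For 5°, let $\|x\|=1$, $\|y\|=\varepsilon$ and $R=\max_{|\zeta|=1}\|x+\zeta y\|$, so that $R\ge1$. Put $\beta=\varepsilon W(\varepsilon)/4\le1/4$. By 1°, 2° and concavity,

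$$\Psi(x)=1,\qquad\Psi(y/2)\ge\frac\varepsilon2W\Big(\frac\varepsilon2\Big)\ge\beta,\qquad\Psi\big(\sqrt{1+\eta^2}\,(x+\zeta y)\big)\le(1+\eta^2)R^2 .$$

Apply (4.2) to $g(\zeta)=x+\zeta y$ with $\eta=\beta/2$. We obtain

$$R^2\ge\frac{1+\beta^2/2}{1+\beta^2/4}\ge1+\frac{\beta^2}5\ge\Big(1+\frac{\beta^2}{11}\Big)^2 .$$

Hence $R-1\ge\varepsilon^2W(\varepsilon)^2/176$, which proves 5°. □

We can now prove the main result.

**Theorem 4.1** *For every weight $W$, the Banach space $Y_W$ is uniformly complex convex, and every lower semicontinuous quasiconvex function $f:Y_W\to\mathbb R$ is constant on one of the infinite-dimensional closed convex sets $K_t$. In particular, $Y_W$ has no equivalent strictly convex norm, even as a real space. Moreover:*

1° *For every $q\in\,]2,4]$, the weight can be chosen so that*

$$\|g(0)\|^q+\frac1{64}\|g'(0)\|^q\le\mathbb E\|g(\zeta)\|^q \tag{4.5}$$

*for all $Y_W$-valued maps $g$ holomorphic near the closed unit disc.*

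2° *For every $\varphi:\,]0,1]\to[0,\infty[$ with $\varphi(\varepsilon)/\varepsilon^2\to0$ as $\varepsilon\to0$, the weight can be chosen so that $h_{Y_W}(\varepsilon)\ge\varphi(\varepsilon)$ for all sufficiently small $\varepsilon$.*

*Proof* Uniform complex convexity follows from Lemma 4.1 (5°). By Lemma 4.1 (3°), the restriction of $f$ to $K$ is lower semicontinuous for $\|\cdot\|_\infty$, so Lemma 3.1 applies. The sets $K_t$ are closed in $Y_W$ by Lemma 4.1 (2°). Any equivalent real norm is an admissible choice of $f$. It is therefore constant on a nondegenerate segment and cannot be strictly convex.

To prove 1°, put $p=q/2\in\,]1,2]$ and take the weight $W(\rho)=\rho^{p-1}$. By (4.3), $\Psi$ is homogeneous of degree $p$, so $\Psi=\|\cdot\|^p$. Set

$$\alpha=\|g(0)\|^p,\qquad\beta=\|\tfrac12g'(0)\|^p,\qquad I=\mathbb E\|g(\zeta)\|^p .$$

As $p\le2$, (4.2) gives

$$\alpha+\eta\beta\le(1+\eta^2)I\quad\text{for all }\eta\in[0,1].$$

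The choices $\eta=0$ and $\eta=1$ show that $\alpha\le I$ and $\beta\le2I$. We may assume $I>0$, and then take $\eta=\beta/(2I)$. This yields $\alpha I+\beta^2/4\le I^2$, and consequently

$$\alpha^2+\beta^2/4\le I^2\le\mathbb E\|g(\zeta)\|^q .$$

Since $\beta^2/4=2^{-q-2}\|g'(0)\|^q$ and $q\le4$, inequality (4.5) follows.

To prove 2°, choose $1\ge\varepsilon_1>\varepsilon_2>\dots$ tending to $0$ such that

$$\varphi(\varepsilon)\le4^{-n-1}\varepsilon^2/200\quad\text{for }0<\varepsilon\le\varepsilon_n .$$

Choose $p_n\in\,]0,1]$ with $\varepsilon_{n+1}^{\,p_n}\ge1/2$, and put

$$W(\rho)=\sum_{n\ge1}2^{-n}\big(\min\{\rho,1\}\big)^{p_n}.$$

This function is continuous, concave and nondecreasing, with $W(0)=0$ and $W(1)=1$. Condition (4.1) holds for $\rho\ge1$ by monotonicity. For $a,\rho\in[0,1]$ we have

$$W(a\rho)-W(a)W(\rho)=\frac12\sum_{m,n\ge1}2^{-m-n}\big(a^{p_m}-a^{p_n}\big)\big(\rho^{p_m}-\rho^{p_n}\big)\ge0,$$

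because the two factors in each term never have opposite signs. Thus $W$ is a weight. If $\varepsilon_{n+1}\le\varepsilon\le\varepsilon_n$, then $W(\varepsilon)\ge2^{-n-1}$, and Lemma 4.1 (5°) gives $h_{Y_W}(\varepsilon)\ge\varphi(\varepsilon)$. □

*Remark 4.1* By Remark 2.1, statement 2° is false for every $\varphi$ with $\varphi(\varepsilon)/\varepsilon^2$ unbounded near zero. The argument does not reach $\varphi(\varepsilon)=c\varepsilon^2$, since the proof of Lemma 4.1 (3°) needs $W(\rho)\to0$. We do not know whether a quadratic lower bound for $h_Y$ forces $Y$ to have an equivalent strictly convex norm.

An infinite-dimensional space of continuous functions $C_0(T)$ or $C(L)$ contains $c_0$, so no equivalent norm on it is uniformly complex convex. Nevertheless, Theorem 3.1 gives the nonuniform property for all the spaces $Z_T$.

**Theorem 4.2** *For every pseudotree $T$, the space $Z_T$ has an equivalent complex strictly convex norm.*

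*Proof* For each rational $r>0$, let $N_r$ be the Minkowski functional of the closed absolutely convex set $\{\Phi_1\le r\}$. By Lemma 2.2,

$$\|x\|_\infty/(1+r)\le N_r(x)\le\|x\|_\infty .$$

Choose summable numbers $c_r>0$. Then $N=\big(\sum_rc_rN_r^2\big)^{1/2}$ is an equivalent complex norm on $Z_T$.

Suppose that $N(x+\zeta y)\le N(x)$ for all $|\zeta|=1$. For each such $\zeta$,

$$\sum_rc_r\big[N_r(x+\zeta y)^2+N_r(x-\zeta y)^2-2N_r(x)^2\big]\le0 .$$

By the triangle inequality, each bracket is at least $\frac12\big(N_r(x+\zeta y)-N_r(x-\zeta y)\big)^2$. So all brackets vanish, and $N_r(x+\zeta y)=N_r(x)$ for every $r$.

For $a>0$, the inequality $\Phi_1(az)\le r$ is equivalent to $aN_r(z)\le1$. As $r$ ranges over all positive rationals, it follows that

$$\Phi_1\big(a(x+\zeta y)\big)=\Phi_1(ax)=:\psi(a)\quad\text{for all }a>0,\ |\zeta|=1 .$$

Applying Theorem 3.1 to $g(\zeta)=a(x+\zeta y)$, we get

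$$\eta\,\Phi_1(ay/2)\le\psi\big(a\sqrt{1+\eta^2}\big)-\psi(a).$$

The function $\psi$ is finite and convex, hence locally Lipschitz. The right-hand side is therefore $O(\eta^2)$ as $\eta\to0$, which forces $\Phi_1(ay/2)=0$. By Lemma 2.2 (2°), $\|y\|_\infty\le2/a$. Since $a$ is arbitrary, $y=0$. □

**Corollary 4.1** *The complex space $C_0(T)$, for any Hausdorff tree $T$, and the complex space $C(L)$, for any linearly ordered set $L$ compact in its order topology, have equivalent complex strictly convex norms. In particular, $C_0(\Upsilon)$ has such a norm but no equivalent strictly convex norm.*

*Proof* The statement on trees follows from $C_0(T)=Z_T$. The tree $\Upsilon$ is Hausdorff, and Lemma 3.1 excludes strictly convex norms on $C_0(\Upsilon)$.

The set $L$ is a pseudotree, and $Z_L$ is a closed subalgebra of $\ell_\infty(L)$ containing the constants. Every nonempty sublevel set of a continuous nondecreasing real function on $L$ has the form $\{s\mid s\preceq t\}$. Uniform approximation by step functions shows that such a function belongs to $Z_L$. These functions separate the points of $L$, so the Stone–Weierstrass theorem gives $C(L)\subseteq Z_L$. It remains to restrict the norm from Theorem 4.2. □

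*Remark 4.2* In the real theory, strictly convex renorming of these spaces depends on the combinatorics of the order [9,10]. For instance, it fails for $C(L)$ when $L=\{0,1\}^{\omega_1}$ is ordered lexicographically [10, Example 1]. Corollary 4.1 shows that the complex theory imposes no such condition.

## 5 Applications

Throughout this section, $Y=Y_W$ for an arbitrary weight $W$. We first answer the question about residual functions posed in the Introduction.

**Corollary 5.1** *The space $Y$ has the following two properties:*

1° *If $A$ is a nonzero complex-linear operator from a complex normed space into $Y$ and $b\in Y$, then $f_{A,b}$ has no local maximum point. The same holds for $\|g(\cdot)\|$ whenever $g$ is a nonconstant holomorphic map from a connected open subset of $\mathbb C$ into $Y$.*

2° *For every equivalent real norm $N$ on $Y$, there are $b\in Y$ and an injective bounded linear operator $A$ from the real space $\ell_\infty$ into $Y$ such that $\xi\mapsto N(A(\xi)-b)$ is constant on the unit ball. In particular, this function has a local maximum point at $0$.*

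*Proof* The first part of 1° follows from Lemma 2.1. For the second, we use the theorem of Thorp and Whitley [17]: a holomorphic map from a domain into a complex strictly convex Banach space is constant if its norm attains a maximum. A local maximum point would thus make $g$ constant on a disc, and hence everywhere.

For 2°, choose $t$ such that $N$ is constant on $K_t$, and define

$$A(\xi)=\sum_{i\ge1}2^{-i-1}\xi_i\,(u_{t^\frown i}-u_t),\qquad b=-u_t-A(1,1,\dots).$$

The operator $A$ is bounded because $K$ is bounded in $Y$. It is injective because $A(\xi)$ takes the value $2^{-i-1}\xi_i$ at $t^\frown i$. If $\|\xi\|_\infty\le1$, then

$$A(\xi)-b=u_t+\sum_{i\ge1}2^{-i-1}(1+\xi_i)(u_{t^\frown i}-u_t).$$

The coefficients in this series are nonnegative and have sum at most one. Hence $A(\xi)-b\in K_t$. □

Other properties used to obtain uniqueness or strong convergence in optimization fail on $Y$ as well. Recall that a norm has the *Kadec–Klee property* if weakly convergent sequences in its unit sphere, with limit in that sphere, converge in norm.

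**Corollary 5.2** *The uniformly complex convex space $Y$ admits none of the following:*

1° *a lower semicontinuous strictly quasiconvex function $f:Y\to\mathbb R$;*

2° *an injective bounded real-linear operator into a strictly convex normed space;*

3° *an equivalent norm with the Kadec–Klee property.*

*Proof* A strictly quasiconvex function is not constant on any nondegenerate segment, so Theorem 4.1 excludes 1°. If $J$ were an operator as in 2°, then $x\mapsto\|J(x)\|^2$ would be continuous and strictly convex, contrary to 1°.

For 3°, let $N$ be an equivalent norm and choose $t$ such that $N$ is constant on $K_t$. As in (3.6), the Cesàro means of every subsequence of $(u_{t^\frown i})_{i\in\mathbb N}$ converge uniformly to $u_t$. By Lemma 4.1 (3°), they converge in $Y$. Therefore $u_{t^\frown i}\to u_t$ weakly. However, $N(u_{t^\frown i})=N(u_t)$ and $\|u_{t^\frown i}-u_t\|\ge1/2$ for all $i$. After normalization, this shows that $N$ fails the Kadec–Klee property. □

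*Remark 5.1* By 2° and the renorming results recalled in the Introduction, there is no injective bounded operator from $Y$ into an $L^1$-space, a Banach lattice of finite cotype, or the predual of a von Neumann algebra. The spaces $Y_W$ thus lie outside these standard classes of uniformly complex convex spaces, even up to continuous linear injections.
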